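# Superconvergence of Polynomial Chaos Posteriors in Bayesian Inverse Problems: Sharp Rates for Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior obtained when the forward model of an inverse problem is replaced by its generalized polynomial chaos (gPC) projection of degree $N$. If the projection has $L^2$ error $O(N^{-\alpha})$, Marzouk and Xiu proved that the posterior converges at rate $N^{-\alpha}$ in Kullback-Leibler divergence. Later work gave $N^{-2\alpha}$. This exponent cannot be raised for the full posterior, but we prove that predictions drawn from the same posterior converge faster. The priors are products of Gaussian, gamma and beta laws with shape parameters at least $1/2$, and the noise density is positive and smooth with decaying derivatives. For predictions whose conditional density is bounded and sufficiently regular, the divergence is $O(N^{-4\alpha})$ when the forward model is bounded. For a Gaussian prior and no further condition on the model, the exponent is $\min(4\alpha,2\alpha+3/2)$, with an arbitrarily small loss at $\alpha=3/4$. Both exponents are optimal in the worst case, and both follow from one formula covering forward models in any $L^p$, $p\ge2$. For beta priors, a gain persists when the coefficients are computed at random nodes whose number is proportional to the number of coefficients.

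**AMS subject classifications:** 41A10, 41A25, 62F15, 65C05

**Key words:** Inverse problems, Bayesian inference, generalized polynomial chaos, stochastic collocation, superconvergence.

## 1 Introduction

In a Bayesian inverse problem, noisy observations of a model are converted into a probability distribution over its parameters. This distribution is then used to predict new measurements, to compute moments, and to assign probabilities to regions. Each evaluation of its density needs a forward solve, so an expensive forward model $G$ is commonly replaced by a surrogate. A standard choice is the gPC expansion $G_N$ of degree $N$, constructed with respect to the prior [11, 12].

Marzouk and Xiu [12, Theorem 4.1] showed, for Gaussian noise, that an $L^2$ error of order $N^{-\alpha}$ gives a Kullback-Leibler divergence (KLD) of order $N^{-\alpha}$ between the approximate and exact posteriors. Birolleau, Poëtte and Lucor [2] obtained $N^{-2\alpha}$ for uniform priors, and Yan and Zhang [20] extended this doubling to more general surrogates; see also [18]. Stability estimates in other distances appear in [7, 15, 16]. These results use only the size of the surrogate error. They give at best $N^{-\alpha}$ for a posterior expectation and $N^{-2\alpha}$ for the KLD of a prediction. No better rate follows from size alone, as the surrogate $G+N^{-\alpha}$ shows.

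This paper uses the fact that $G-G_N$ is also orthogonal to the polynomials of degree $N$. Consider a classical product prior, smooth noise, and a prediction of regularity $\beta$, all as defined in Sections 2 and 3. For $G\in L^p$, $2\le p\le\infty$, we show that the worst-case exponent for the KLD of the prediction is

$$2\alpha+2\min(\beta,\rho),\qquad \rho=\alpha\min\Big\{1,\frac{p+1}{p-2+2\alpha/\kappa}\Big\}.\tag{1.1}$$

Here $\kappa=1$ if all marginals of the prior are beta laws, and $\kappa=1/2$ otherwise. For $p=\infty$ we set $\rho=\alpha$. The choice $p=2$ adds no condition on $G$ to that of [12]. The upper bound is Theorem 4.1; it has an arbitrarily small loss in one borderline case. The matching lower bound is Theorem 5.1. It is proved for Gaussian noise and, for beta priors, for $p$ at least the integrability exponent that the rate $\alpha$ already implies.

Trading orthogonality for a higher rate is the Aubin-Nitsche argument [6], and weak errors are known to converge faster than strong errors for Karhunen-Loève truncations [5]. The difficulty here is that the dual function is a nonlinear function of $G$, about which only an approximation rate is known. In Euclidean Besov spaces, composition preserves the smoothness of bounded functions [13] but can destroy smoothness above $3/2$ for unbounded ones [4, 8]. Our formula for $\rho$ is a counterpart, for gPC, of the loss exponents surveyed in [4]. To obtain it we restrict functions to random closed curves, extending the Gaussian rotation used in [14]. The passage from integer to real parameters is in the spirit of [9]. On each curve we count the fast passages of $G$ near the data by means of $p$-variation, a tool used for composition problems in [3].

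## 2 Formulation

Let $Z\in\mathbb R^{n_z}$ have prior $\pi$, let $G:\mathbb R^{n_z}\to\mathbb R^{n_d}$ belong to $L^2_\pi$, and let

$$d=G(Z)+e,$$

where $e$ is independent of $Z$ and has density $\pi_e$. The datum $d$ is fixed. We make two assumptions throughout.

**(P)** $\pi=\prod_k\pi_k$, where each $\pi_k$ is the standard Gaussian density, a gamma density proportional to $z^{a_k-1}e^{-z}$, or a beta density proportional to $z^{a_k-1}(1-z)^{b_k-1}$ on $[0,1]$, with $a_k,b_k\ge1/2$.

**(E)** $\pi_e$ is positive and smooth, and each of its derivatives of order at least one is $O(1/(1+|x|))$.

Up to affine changes of variables, (P) includes all bounded gamma and beta densities, in particular the uniform one. Condition (E) holds for Gaussian, logistic and Student noise, and it implies that $\pi_e$ is bounded. Put $\kappa_k=1$ if $\pi_k$ is a beta density and $\kappa_k=1/2$ otherwise, and let $\kappa=\min_k\kappa_k$. We call $\pi$ a *beta prior* if $\kappa=1$.

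Write $\Lambda(x)=\pi_e(d-x)$. Any model $H\in L^2_\pi$ defines an evidence, a posterior, and posterior expectations:

$$\gamma[H]=\int\Lambda(H)\,d\pi,\qquad \pi^d[H]=\frac{\Lambda(H)\,\pi}{\gamma[H]},\qquad \mathbb E^Hf=\int f\,d\pi^d[H].\tag{2.1}$$

The exact evidence and posterior are $\gamma=\gamma[G]$ and $\pi^d=\pi^d[G]$. Functions such as $f$ may take values in a separable Hilbert space, whose norm is written $|\cdot|$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$.

A *prediction* is a random variable $Y$, specified by a conditional density $\pi(y|z)$ with respect to Lebesgue or counting measure. Its predictive density is $q[H](y)=\mathbb E^H\pi(y|\cdot)$, and $q=q[G]$. We regard $f_Y(z)=\pi(\cdot|z)$ as a function with values in the Hilbert space $L^2(dy/q)$ over $\{q>0\}$. Since $\log x\le x-1$,

$$D(q[H]\,\|\,q)\le\int\frac{(q[H]-q)^2}{q}\,dy=\big|\mathbb E^Hf_Y-\mathbb E^Gf_Y\big|^2.\tag{2.2}$$

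## 3 Algorithm

### 3.1 Generalized polynomial chaos

Let $\phi_m$ denote the orthonormal polynomials of a marginal, and $\Phi_{\mathbf i}$ their tensor products. Let $P_N$ be the orthogonal projection in $L^2_\pi$ onto the space $\mathcal P_N$ of polynomials of total degree at most $N$. The gPC approximation is $G_N=P_NG$. Define

$$\|f\|_{A^\alpha}=\|f\|+\sup_{N\ge1}N^\alpha\|f-P_Nf\|,\qquad |f|_\beta=\|f\|_\infty+\|f\|_{A^\beta}.\tag{3.1}$$

The hypothesis of [12, Theorem 4.1] on the forward model is precisely $G\in A^\alpha$. A prediction has *regularity* $\beta$ if $|Y|_\beta:=|f_Y|_\beta$ is finite.

For a beta prior put $n_*=2\sum_k\max(a_k,b_k)$, and otherwise put $n_*=\infty$. For a beta marginal, $\|\phi_m\|_\infty\le C(1+m)^{\max(a_k,b_k)-1/2}$ [17, Theorem 7.32.1]. For a beta prior it follows that

$$\|P\|_\infty\le CN^{n_*/2}\|P\|,\qquad P\in\mathcal P_N.\tag{3.2}$$

Interpolating and summing over dyadic blocks gives $A^\alpha\subset L^p_\pi$ whenever $1/p>1/2-\alpha/n_*$.

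### 3.2 Stochastic collocation

To compute the coefficients from forward solves, we use the multilevel scheme of Krieg [10], which refines [19]. Our only change is to mix the sampling density with the prior. Let

$$K_N=\dim\mathcal P_N,\qquad Q_N=\lceil4^{\alpha+1}K_N\rceil,\qquad \omega_N=\frac12+\frac1{2K_N}\sum_{|\mathbf i|\le N}\Phi_{\mathbf i}^2,$$

where $K_N$ counts scalar polynomials. Start from $\widetilde G_{1/2}=0$. For $N=1,2,4,\dots$, draw new independent nodes $Z^{(1)},\dots,Z^{(Q_N)}$ from $\omega_N\pi$, put $R=G-\widetilde G_{N/2}$, and set

$$\widetilde G_N=\widetilde G_{N/2}+\sum_{|\mathbf i|\le N}\Bigg[\frac1{Q_N}\sum_{m=1}^{Q_N}\frac{R(Z^{(m)})\Phi_{\mathbf i}(Z^{(m)})}{\omega_N(Z^{(m)})}\Bigg]\Phi_{\mathbf i}.\tag{3.3}$$

The total number of forward solves is $Q\asymp N^{n_z}$. The nodes do not depend on the data or on the prediction.

### 3.3 gPC-based Bayesian algorithm

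The approximate evidence, posterior and predictive density are $\gamma_N=\gamma[G_N]$, $\pi_N^d=\pi^d[G_N]$ and $q_N=q[G_N]$. For the collocation scheme we write $\widetilde q_N=q[\widetilde G_N]$.

For comparison, we recall why the quadratic rate of [2, 20] holds for Gaussian noise. We have

$$D(\pi_N^d\|\pi^d)\le\frac1{\gamma_N}\int\Big(\Lambda(G_N)\log\frac{\Lambda(G_N)}{\Lambda(G)}-\Lambda(G_N)+\Lambda(G)\Big)d\pi\le C\|G-G_N\|^2,$$

because the integrand, as a function of the value of $G$, vanishes to second order at $G_N$ and has a bounded Hessian. By the data processing inequality, $D(q_N\|q)$ obeys the same bound. This is the estimate to be improved.

## 4 Convergence study

We first transfer gPC approximation to the circle $\mathbb T$, which carries its normalized measure.

**Lemma 4.1.** *For each marginal $\pi_k$ there is a random trigonometric polynomial $\zeta(\theta)$ of degree at most two such that $\zeta(\theta)\sim\pi_k$ for every $\theta$ and*

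$$\mathbb E\big[\phi_m(\zeta(\theta))\phi_l(\zeta(\theta'))\big]=\delta_{ml}\,c_m(\theta-\theta').\tag{4.1}$$

*Here $c_m(\theta)=\mathbb Ee^{i\theta S_m}$ for integer-valued random variables $S_m$, with $S_0=0$. There are constants $C_r$ and $c>0$ such that, for all integers $m,r\ge1$,*

$$\mathbb ES_m^{2r}\le C_rm^{2\kappa_kr},\qquad \mathbb P(|S_m|>cm^{\kappa_k})\ge c.\tag{4.2}$$

*Proof.* We use the formulas of Mehler and Funk-Hecke. If $x,y$ are independent copies of a centered isotropic Gaussian vector and $\psi$ lies in the Hermite chaos of order $m$, then

$$\mathbb E[\psi(x\cos\theta+y\sin\theta)\mid x]=\cos^m\theta\;\psi(x).$$

If $x,y$ is a uniformly distributed orthonormal pair in $\mathbb R^{2\lambda+2}$ and $\psi$ is a spherical harmonic of degree $m$, the same formula holds with the factor $R_m^\lambda(\cos\theta)$. Here $R_m^\lambda$ is the Gegenbauer polynomial normalized by $R_m^\lambda(1)=1$. In both cases $x\cos\theta+y\sin\theta$ is stationary in $\theta$.

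For the Gaussian marginal take $\zeta=x\cos\theta+y\sin\theta$ in dimension one. Then $c_m=\cos^m\theta$.

For the other marginals let $X\sim\pi_k$, and let $(\tau,V)$ be independent of $X$, with a law invariant under $\tau\mapsto-\tau$. In the gamma case take $\tau\sim N(0,\frac12)$ and $V\sim\mathrm{Gamma}(a-\frac12)$ independent, and put

$$\zeta=(\sqrt X\cos\theta+\tau\sin\theta)^2+V\sin^2\theta.$$

In the beta case take $(\tau^2,V,1-\tau^2-V)\sim\mathrm{Dirichlet}(\frac12,a-\frac12,b-\frac12)$, and put

$$\zeta=(\sqrt X\cos\theta+\tau\sqrt{1-X}\sin\theta)^2+V\sin^2\theta.$$

A parameter equal to zero means that the corresponding variable vanishes. We claim that (4.1) holds with $c_m=\cos^{2m}\theta$ in the gamma case, and with $c_m=R_{2m}^\lambda(\cos\theta)$, $\lambda=a+b-1$, in the beta case.

Suppose first that $2a$ and $2b$ are integers greater than one. In the gamma case, $\zeta$ has the law of the process $|x\cos\theta+y\sin\theta|^2$ with independent $x,y\sim N(0,\frac12\mathbb I_{2a})$. To see this, split $y$ into its parts along and orthogonal to $x$.

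In the beta case, $\zeta$ has the law of $|\Pi(x\cos\theta+y\sin\theta)|^2$, where $x,y$ is a uniform orthonormal pair in $\mathbb R^{2a}\times\mathbb R^{2b}$ and $\Pi$ projects onto the first factor. Indeed, write $x=(\sqrt X\,v,\sqrt{1-X}\,v')$ with unit vectors $v,v'$. Then $y$ is uniform on the unit sphere of $x^\perp$. This space is the orthogonal sum of the line through $(\sqrt{1-X}\,v,-\sqrt X\,v')$ and of subspaces of the two factors, of dimensions $2a-1$ and $2b-1$.

The polynomial $\phi_m(|x|^2)$, respectively $\phi_m(|\Pi x|^2)$, has degree $2m$. It is orthogonal to every polynomial of lower degree, as one sees by averaging the latter over the orthogonal groups of the factors. It therefore lies in the chaos of order $2m$, respectively is a spherical harmonic of degree $2m$. This proves the claim for these $a,b$.

Now write (4.1) for the monic orthogonal polynomials. Odd powers of $\tau$ have mean zero, so only integer moments of $X$, $\tau^2$ and $V$ occur. Both sides are thus rational functions of the shape parameters. They agree on the grid just considered, hence for all $a,b>1/2$, and by continuity for $a,b\ge1/2$. Taking $l=0$ shows that $\zeta(\theta)$ has the moments of $\pi_k$, which determine $\pi_k$.

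In the Gaussian and gamma cases, $S_m$ is a sum of $m$, respectively $2m$, independent signs. In the beta case, $c_m$ has nonnegative Fourier coefficients [17, §4.9], so $S_m$ exists, and

$$|S_m|\le2m,\qquad \mathbb ES_m^2=-c_m''(0)=\frac{4m(m+\lambda)}{2\lambda+1}.$$

In all cases the moment bound in (4.2) follows, and $\mathbb ES_m^2\asymp m^{2\kappa_k}$. The Paley-Zygmund inequality gives the second bound. □

Let $Z\sim\pi$ be independent of the curve $\zeta$ for $\pi_k$, on a probability space $\Omega$. The *lift* of $f$ in direction $k$ is

$$f^k(\theta)=f(Z_1,\dots,Z_{k-1},\zeta(\theta),Z_{k+1},\dots,Z_{n_z}).$$

This is a function on $\Omega\times\mathbb T$. Lifting preserves $L^p$ norms, products and compositions. For $g$ on $\Omega\times\mathbb T$, let $e_K(g)$ be the $L^2$ norm of its Fourier modes in $\theta$ of frequency greater than $K$, and put

$$\|g\|_{\mathcal B^s}=\|g\|+\sup_{K\ge1}K^se_K(g).$$

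**Lemma 4.2.** *For every $\alpha>0$, the norms $\|f\|_{A^\alpha}$ and $\max_k\|f^k\|_{\mathcal B^{\alpha/\kappa_k}}$ are equivalent.*

*Proof.* Let $f_{k,m}$ be the component of $f$ along $\phi_m(z_k)$, and let $E_k(N)^2=\sum_{m>N}\|f_{k,m}\|^2$. Then

$$\max_kE_k(N)\le\|f-P_Nf\|\le\sum_kE_k(N/n_z).\tag{4.3}$$

By (4.1), $\mathbb E\langle f^k(\theta),f^k(\theta')\rangle=\sum_m\|f_{k,m}\|^2c_m(\theta-\theta')$. Consequently

$$e_K(f^k)^2=\sum_m\|f_{k,m}\|^2\,\mathbb P(|S_m|>K).$$

The second bound in (4.2) gives $cE_k(N)^2\le e_{cN^{\kappa_k}}(f^k)^2$, which proves one inequality. For the other, take an integer $r>\alpha/\kappa_k$ and use the first bound in (4.2) on dyadic blocks of $m$:

$$e_K(f^k)^2\le C\|f\|_{A^\alpha}^2\sum_{j\ge0}2^{-2j\alpha}\min\{1,(2^{j\kappa_k}/K)^{2r}\}\le C\|f\|_{A^\alpha}^2K^{-2\alpha/\kappa_k}.\qquad□$$

The next lemma is the main estimate. Define

$$\varrho(s,p)=s\min\Big\{1,\frac{p+1}{p-2+2s}\Big\},\qquad \varrho(s,\infty)=s.$$

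**Lemma 4.3.** *Let $s>0$ and $2\le p\le\infty$. Let $g:\Omega\times\mathbb T\to\mathbb R^n$ satisfy $\|g\|_{\mathcal B^s}+\|g\|_p\le M$. Let $F$ be a smooth Hilbert-valued function on $\mathbb R^n$. If $p<\infty$, assume that $|D^jF(x)|\le C_j/(1+|x|)$ for all $j\ge0$. Then $\|F(g)\|_{\mathcal B^t}\le C$ for $0<t\le\varrho(s,p)$, where the inequality must be strict if $s=3/2$ and $p<\infty$. The constant depends only on $F,M,s,p,t$.*

*Proof.* Let $\delta_h^r$ be the $r$th forward difference in $\theta$ with step $h$. Parseval's identity, averaged over $h$, gives

$$e_K(g)\le C_r\sup_{0<h\le1/K}\|\delta_h^rg\|.$$

It therefore suffices to show $\|\delta_h^rF(g)\|\le Ch^t$ for one $r$ and all $0<h\le1$.

Let $V_K$ be the de la Vallée Poussin mean. It has norm at most $3$ on every $L^p$, reproduces trigonometric polynomials of degree $K$, and takes values of degree less than $2K$. Put $u_j=V_{2^j}g$ and $\Delta_j=u_j-u_{j-1}$. Then

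$$\|u_j\|_p\le3M,\qquad \|g-u_j\|+\|\Delta_j\|\le C2^{-js}.$$

Choose $J$ with $2^{-J-1}<h\le2^{-J}$, and let $u=u_J$. Since $\|F(g)-F(u)\|\le Ch^s$, we need only estimate $\delta_h^rF(u)$.

For $p=\infty$ we use Meyer's telescoping argument [13]. Write $F(u_j)-F(u_{j-1})=m_j\Delta_j$, where $m_j=\int_0^1DF(u_{j-1}+x\Delta_j)\,dx$. Bernstein's inequality gives $\|m_j^{(k)}\|_\infty\le C2^{jk}$, and hence $\|(m_j\Delta_j)^{(r)}\|\le C2^{j(r-s)}$. For $r>s$, summation gives $\|\delta_h^rF(u)\|\le Ch^r2^{J(r-s)}\le Ch^s$.

Now let $p<\infty$, and fix $r$ with $2r>p+1$. For an integer $0\le L\le J$, split $u=v+w$ with $v=u_L$, and put

$$X_1=(h2^L)^{p+1},\qquad X_2=\sum_{L<j\le J}(h2^j)^{3/2}2^{-js}.$$

The first three steps prove

$$\|\delta_h^rF(u)\|^2\le C(X_1+X_2^2).\tag{4.4}$$

*Step 1: a pointwise bound.* Write $T^*(\theta)$ for the maximum of $|T|$ on the window $[\theta,\theta+rh]$. Put

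$$U=\max_{2\le k\le r}h\big((u^{(k)})^*\big)^{1/k},\qquad W=\frac{\min(1,h|u'|)^r}{1+|u|}.$$

We claim that

$$|\delta_h^rF(u)(\theta)|\le C\min(1,U(\theta))^r+C\sum_{i=0}^rW(\theta+ih).\tag{4.5}$$

If $U(\theta)\ge1$, this holds because $F$ is bounded. Otherwise $hu'$ differs from $hu'(\theta)$ by at most $rU(\theta)<r$ on the window.

If $h|u'(\theta)|>r+1$, then $h|u'|>1$ on the whole window. Thus $|F(u)|\le CW$ there, and (4.5) follows.

If $h|u'(\theta)|\le r+1$, then $u$ differs from $u(\theta)$ by at most $r(2r+1)$ on the window. Faà di Bruno's formula gives

$$|\delta_h^rF(u)(\theta)|\le h^r\big((F\circ u)^{(r)}\big)^*(\theta)\le C\,\frac{(h|u'(\theta)|+U(\theta))^r}{1+|u(\theta)|},$$

and (4.5) follows again.

*Step 2: higher derivatives.* We have $T^*(\theta)\le|T(\theta)|+\int_\theta^{\theta+rh}|T'|$. By Bernstein's inequality, $\|T^*\|_\nu\le C\|T\|_\nu$ for all $\nu\ge1$ when $T$ has degree at most $2/h$.

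Fix $2\le k\le r$, and let $\nu=\min(p,2r/k)$. Since $2r/k\ge2$,

$$\min\big(1,h^k(u^{(k)})^*\big)^{2r/k}\le C\big(h^k(v^{(k)})^*\big)^\nu+C\big(h^k(w^{(k)})^*\big)^2.$$

The integral of the first term over $\Omega\times\mathbb T$ is at most $C(h2^L)^{k\nu}$. This is at most $CX_1$, because $k\nu\ge\min(2p,2r)\ge p+1$. The integral of the second term is at most

$$C\Big(\sum_{L<j\le J}(h2^j)^k2^{-js}\Big)^2\le CX_2^2.$$

Hence $\|\min(1,U)^r\|^2\le C(X_1+X_2^2)$.

*Step 3: fast passages.* Let $\mathrm{Var}_\nu(T)$ be the supremum of $(\sum_i|T(y_i)-T(x_i)|^\nu)^{1/\nu}$ over finite families of nonoverlapping arcs $[x_i,y_i]$. If $T$ has degree at most $K$, where $K\ge1$, then

$$\mathrm{Var}_\nu(T)^\nu\le CK\int_{\mathbb T}|T|^\nu.\tag{4.6}$$

Indeed, every arc satisfies

$$|T(y)-T(x)|^\nu\le C\int_x^y\big(K|T|^\nu+K^{1-\nu}|T'|^\nu\big).$$

For arcs of length at most $1/K$ this is Hölder's inequality. For longer arcs, compare each endpoint value with the mean over the adjacent subarc of length $1/K$. Summation and Bernstein's inequality give (4.6). Applying (4.6) to $v'$ and to each $\Delta_j'$, we obtain

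$$h^{p+1}\,\mathbb E\,\mathrm{Var}_p(v')^p\le CX_1,\qquad h^3\,\mathbb E\,\mathrm{Var}_2(w')^2\le CX_2^2.\tag{4.7}$$

Fix a point of $\Omega$. For $R,\lambda>0$ let $E(R,\lambda)=\{\theta:|u|\le R,\ |u'|\ge\lambda\}$. If this set is nonempty, choose a maximal family of its points with mutual distances at least $4R/\lambda$. Let $I$ be the number of points. Then $|E(R,\lambda)|\le CIR/\lambda$.

These points divide the circle into $I$ arcs. On each arc the mean of $u'$ has norm at most $\lambda/2$; for $I=1$ the mean is zero. At the initial point of the arc, $|u'|\ge\lambda$. So each arc contains a subarc across which $u'$ changes by at least $\lambda/2$. Across that subarc, $v'$ or $w'$ changes by at least $\lambda/4$. Therefore

$$|E(R,\lambda)|\le CR\big(\lambda^{-p-1}\mathrm{Var}_p(v')^p+\lambda^{-3}\mathrm{Var}_2(w')^2\big).\tag{4.8}$$

By the definition of $W$,

$$W^2\le C\sum_{i,l\ge0}4^{-i-rl}\,\mathbf 1_{E(2^i,\,2^{-l}/h)}.$$

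Insert (4.8) and take expectations. The resulting series converge because $2r>p+1\ge3$, and (4.7) gives $\|W\|^2\le C(X_1+X_2^2)$. Together with (4.5) and Step 2, this proves (4.4).

*Step 4: choice of $L$.* If $s\le3/2$, take $L=0$. Then $X_1\le h^3$. Moreover $X_2\le Ch^s$ for $s<3/2$, and $X_2\le Jh^{3/2}$ for $s=3/2$.

If $s>3/2$, then $X_2\le Ch^{3/2}2^{-L(s-3/2)}$. Take the largest $L$ with $2^L\le h^{-(p-2)/(p-2+2s)}$. Both $X_1$ and $X_2^2$ are then at most $Ch^{2s(p+1)/(p-2+2s)}=Ch^{2\varrho(s,p)}$. □

The number $\rho$ in (1.1) equals $\kappa\varrho(\alpha/\kappa,p)$. We call $\beta$ *admissible* if $0<\beta\le\rho$, where the inequality must be strict in the borderline case $\alpha=3\kappa/2$, $p<\infty$.

**Lemma 4.4.** *Let $\|G\|_{A^\alpha}+\|G\|_p\le M$, let $F$ be as in Lemma 4.3, and let $\beta$ be admissible. Then $|F(G)|_\beta\le C$. Furthermore, $|f\otimes g|_\beta\le C|f|_\beta|g|_\beta$ for all $f,g$.*

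*Proof.* We have $\kappa_k\varrho(\alpha/\kappa_k,p)\ge\rho$ for every $k$. This inequality is strict if $\kappa_k>\kappa$, $\alpha=3\kappa_k/2$ and $p<\infty$. So Lemma 4.3 applies to each lift $G^k$ with $s=\alpha/\kappa_k$ and $t=\beta/\kappa_k$. Lemma 4.2 gives the first assertion.

For the second, $V_Kf^k\otimes V_Kg^k$ has degree less than $4K$. Hence

$$e_{4K}(f^k\otimes g^k)\le C\big(\|f\|_\infty e_K(g^k)+\|g\|_\infty e_K(f^k)\big),$$

and we apply Lemma 4.2 again. □

**Lemma 4.5.** *Let $\|G\|\le M$, let $f$ be bounded, and put $\Psi=(f-\mathbb E^Gf)\otimes\nabla\Lambda(G)$. For every $H\in L^2_\pi$,*

$$|\mathbb E^Hf-\mathbb E^Gf|\le C\Big|\int\Psi\cdot(H-G)\,d\pi\Big|+C\|f\|_\infty\|H-G\|^2,\tag{4.9}$$

*where the dot contracts the $\mathbb R^{n_d}$ factor, and $C$ depends only on $M$ and $\Lambda$. In particular, the left side is at most $C\|f\|_\infty\|H-G\|$.*

*Proof.* The left side never exceeds $2\|f\|_\infty$, so we may assume $\|H-G\|\le1$. Chebyshev's inequality then gives $\gamma[H]\ge\frac34\min_{|x|\le2M+2}\Lambda(x)>0$. By (2.1),

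$$\gamma[H]\,(\mathbb E^Hf-\mathbb E^Gf)=\int(f-\mathbb E^Gf)\big(\Lambda(H)-\Lambda(G)\big)\,d\pi.\tag{4.10}$$

Now apply Taylor's formula, using that the first two derivatives of $\Lambda$ are bounded. □

**Theorem 4.1.** *Assume (P) and (E). Let $\alpha>0$, $2\le p\le\infty$ and $\|G\|_{A^\alpha}+\|G\|_p\le M$. Let $\rho$ be given by (1.1), and let $0<\beta\le\rho$, with $\beta<\rho$ if $\alpha=3\kappa/2$ and $p<\infty$. Then, for all $N\ge1$ and every prediction $Y$ of regularity $\beta$,*

$$D(q_N\|q)\le C\,|Y|_\beta^2\,N^{-2\alpha-2\beta}.\tag{4.11}$$

*Moreover, for every $f$ with $|f|_\beta<\infty$,*

$$|\mathbb E^{G_N}f-\mathbb E^Gf|\le C|f|_\beta N^{-\alpha-\beta},\qquad |\gamma_N-\gamma|\le CN^{-\alpha-\beta}.\tag{4.12}$$

*The constant depends only on $\pi,\Lambda,\alpha,\beta,p$ and $M$.*

*Proof.* By (E), Lemma 4.4 applies to $F=\nabla\Lambda$. It gives $|\Psi|_\beta\le C|f|_\beta$. Since $G_N-G$ is orthogonal to $\mathcal P_N$,

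$$\Big|\int\Psi\cdot(G_N-G)\,d\pi\Big|\le\|\Psi-P_N\Psi\|\,\|G-G_N\|\le C|f|_\beta N^{-\alpha-\beta}.\tag{4.13}$$

The quadratic term in (4.9) is at most $C|f|_\beta N^{-2\alpha}$, and $\beta\le\alpha$. This proves the first bound in (4.12). The second follows in the same way from

$$\gamma_N-\gamma=\int\nabla\Lambda(G)\cdot(G_N-G)\,d\pi+O(\|G_N-G\|^2).$$

Finally, (4.11) follows from (2.2) with $f=f_Y$. □

For $p=2$ the theorem asks only that $G\in A^\alpha$, and then $\rho=\min(\alpha,3\kappa/2)$.

Two extensions follow from the same proof. First, the prior may be any density, with possibly dependent components, whose ratio to one satisfying (P) lies between two positive constants. Indeed, $\|f-P_Nf\|$ is an error of best approximation, so the norms in Lemma 4.4 change only by bounded factors. Second, for the standard Gaussian prior the constant is independent of $n_z$. For this, use the single lift $f(Z\cos\theta+Z'\sin\theta)$, with $Z'$ an independent copy of $Z$. Mehler's formula then gives Lemma 4.2 with $f_{k,m}$ replaced by the $m$th chaos component of $f$.

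The basic example of a prediction is a new measurement.

**Corollary 4.1.** *Assume (P) and (E), and let $e'$ be independent nondegenerate Gaussian noise.*

*(i) If $Y=H(Z)+e'$ with $H$ bounded and $H\in A^\beta$, then $Y$ has regularity $\beta$. In particular, if $G\in A^\alpha$ is bounded and $Y=G(Z)+e'$, then*

$$D(q_N\|q)=O(N^{-4\alpha}).$$

*(ii) If $\pi$ is a beta prior, $e$ is Gaussian, $\|G-G_N\|=O(e^{-cN})$ and $Y=G(Z)+e'$, then $D(q_N\|q)=O(e^{-4c'N})$ for every $0<c'<c$.*

*Proof.* By an affine change of $y$ we may assume that $e'$ is standard. Since $H$ is bounded, $q(y)\ge C^{-1}\exp(-|y|^2/2-C|y|)$. The map $\mathcal K(x)=\pi_{e'}(\cdot-x)$ therefore extends to an entire function with values in the complexification of $L^2(dy/q)$. As $f_Y=\mathcal K(H)$, part (i) follows from Lemma 4.4 with $p=\infty$ and Theorem 4.1.

For (ii), consider scalar functions $g=\sum_mg_m$ with $g_m\in\mathcal P_m$. Let $\|g\|_{\mathcal W}$ be the infimum of $\sum_me^{c'm}\|g_m\|_\infty$ over such representations. This norm is submultiplicative, and $\|g-P_Ng\|\le e^{-c'N}\|g\|_{\mathcal W}$. By (3.2), the components of $G$ have finite norm; in particular, $G$ is bounded.

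The function $\Psi=(\mathcal K(G)-q)\otimes\nabla\Lambda(G)$ is an everywhere absolutely convergent power series in these components. Hence $\|\Psi-P_N\Psi\|\le Ce^{-c'N}$. The first inequality in (4.13), together with (4.9) and (2.2), completes the proof. □

We close the section with the collocation scheme, for which orthogonality holds only on average.

**Theorem 4.2.** *Let $\pi$ be a beta prior, and let the assumptions of Theorem 4.1 hold. For $N=1,2,4,\dots$, the surrogate (3.3) satisfies*

$$\mathbb E\,\big|\mathbb E^{\widetilde G_N}f-\mathbb E^Gf\big|\le C|f|_\beta N^{-\alpha-\min(\beta,n_z/2)},$$

$$\mathbb E\big[D(\widetilde q_N\|q)^{1/2}\big]\le C|Y|_\beta N^{-\alpha-\min(\beta,n_z/2)},$$

*where the outer expectation is over the nodes.*

*Proof.* Normalize $|f|_\beta=1$, so that $|\Psi|_\beta\le C$. We first construct $\Psi_N\in\mathcal P_N$ such that

$$\|\Psi_N\|_\infty\le C,\qquad \|\Psi-\Psi_N\|\le CN^{-\beta}.\tag{4.14}$$

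Fix a coordinate $k$, with $\lambda=a_k+b_k-1$. Take an integer $l$ exceeding $\lambda+3/2$ for every coordinate. For an integer $K\ge1$, let $\mathcal J$ be the probability density on $\mathbb T$ proportional to

$$\Big(\frac{\sin(K\theta/2)}{\sin(\theta/2)}\Big)^{2l}|\sin\theta|^{2\lambda}.$$

The first factor is at most $C\min(K,1/|\theta|)^{2l}$, and at least $cK^{2l}$ for $|\theta|\le1/K$. Hence $\int\theta^2\mathcal J\le CK^{-2}$.

The operator $Tg(z)=\int\mathbb E[g(\zeta(\theta))\mid\zeta(0)=z]\,\mathcal J(\theta)\,d\theta$ is a contraction on $L^\infty$ and on $L^2$. By (4.1), it multiplies $\phi_m$ by $t_m=\int c_m\mathcal J$. Orthogonality of the Gegenbauer polynomials gives $t_m=0$ for $m\ge lK$. Since $|S_m|\le2m$, we also have $0\le1-t_m\le C\min(1,m^2/K^2)$.

Let $T_k=I-(I-T)^r$ act in the $k$th coordinate, with $2r>\beta$. Summing over dyadic blocks of $m$ gives $\|\Psi-T_k\Psi\|\le CK^{-\beta}$. Thus $\Psi_N=T_1\cdots T_{n_z}\Psi$ with $K=\lfloor N/(ln_z)\rfloor$ satisfies (4.14). If this $K$ is zero, take $\Psi_N=0$.

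Next, condition on the nodes used before level $N$. Then $\widetilde G_N$ has mean $G_N$, and

$$\mathbb E\|\widetilde G_N-G_N\|^2\le\frac1{Q_N}\int\frac{\sum_{|\mathbf i|\le N}\Phi_{\mathbf i}^2}{\omega_N}|R|^2\,d\pi\le\tfrac12\,4^{-\alpha}\|R\|^2.$$

As in [10], the numbers $\epsilon_N=N^{2\alpha}\mathbb E\|G-\widetilde G_N\|^2$ therefore satisfy $\epsilon_N\le M^2+\frac12\epsilon_{N/2}$. Hence they are bounded.

Under the same conditioning, $\int\Psi\cdot(\widetilde G_N-G_N)\,d\pi$ is the error of the importance sampling estimate of $\int P_N\Psi\cdot R\,d\pi$. Every $P\in\mathcal P_N$ satisfies $|P|^2\le2K_N\omega_N\|P\|^2$ pointwise. Apply this to $P_N\Psi-\Psi_N$, and use (4.14) and $\omega_N\ge1/2$. This gives $|P_N\Psi|^2/\omega_N\le C(1+K_NN^{-2\beta})$. Consequently

$$\mathbb E\Big|\int\Psi\cdot(\widetilde G_N-G_N)\,d\pi\Big|^2\le\frac{C(1+K_NN^{-2\beta})}{Q_N}\,\mathbb E\|R\|^2\le CN^{-2\alpha}\big(N^{-n_z}+N^{-2\beta}\big).$$

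Combine this with (4.13) and the bound on $\epsilon_N$, and take expectations in (4.9) with $H=\widetilde G_N$. The second assertion follows from (2.2). □

If some admissible $\beta$ is at least $n_z/2$, the error of an expectation with $|f|_\beta<\infty$ is $O(Q^{-\alpha/n_z-1/2})$ in terms of the number of forward solves. This is Bakhvalov's rate for randomized integration [1]. Here it is obtained from a surrogate built before the data are seen.

## 5 Examples

### 5.1 Summaries of the posterior

Assume (P), (E) and $G\in A^\alpha$, with no further condition on $G$.

*Histograms.* Let $Y$ be the index of the cell containing $Z$, in a fixed finite partition into boxes. A lifted indicator of a box has at most eight jumps, so it lies in $\mathcal B^{1/2}$. By Lemma 4.2, $Y$ has regularity $\kappa/2$. Therefore

$$D(q_N\|q)=O(N^{-2\alpha-\min(2\alpha,\kappa)}).$$

*Wasserstein distance.* For a beta prior, $|\zeta'|\le2$ by Bernstein's inequality. Hence $|f|_1\le C$ for every 1-Lipschitz $f$ with $f(0)=0$. Kantorovich duality and (4.12) give a bound for the full posterior:

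$$W_1(\pi_N^d,\pi^d)=O(N^{-\alpha-\min(\alpha,1)}).$$

*Moments.* For a beta prior, (4.12) applies directly to any polynomial $f$. Otherwise, let $f_R$ be $f$ multiplied by a smooth cutoff at radius $R\ge1$. The derivatives of $\zeta$ have moments of all orders, so Lemma 4.2 gives $|f_R|_\beta\le CR^{\deg f}$. Both posterior densities are at most $C\pi$, and $\int|f-f_R|\,d\pi\le Ce^{-cR}$. With $R$ a large multiple of $\log N$, the error in the posterior moment is $O(N^{-\alpha-\beta}(\log N)^{\deg f})$ for every admissible $\beta$.

### 5.2 Worst-case forward models

By the embedding after (3.2), any $p$ violating condition (5.1) below can be raised, at no cost, to a value arbitrarily close to one satisfying it. The condition is void unless $\pi$ is a beta prior.

**Theorem 5.1.** *Assume (P), and let $n_d=1$, $e\sim N(0,1)$ and $d=0$. Let $\alpha,\beta,\epsilon>0$, and let $2\le p\le\infty$ satisfy*

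$$1/p\le\max(0,\,1/2-\alpha/n_*).\tag{5.1}$$

*There is $M$ with the following property. For every sufficiently large $N$ there are a model $G$ and a binary prediction $Y$ such that $\|G\|_{A^\alpha}+\|G\|_p\le M$, $|Y|_\beta\le M$, and*

$$D(q_N\|q)\ge N^{-2\alpha-2\min(\beta,\rho)-\epsilon}.$$

*Proof.* Order the coordinates so that $\kappa_1=\kappa$, and reflect the beta coordinates so that $a_k\ge b_k$. Put $s=\alpha/\kappa$.

Let $\varphi_k(z)^2$ equal $1$, $z$ or $z(1-z)$ in the Gaussian, gamma or beta case, respectively. The $r$th derivatives of the classical polynomials are orthogonal for the weight $\varphi_k^{2r}\pi_k$ [17, Chapters 4, 5]. From their norms, for polynomials and for smooth $g$ with bounded derivatives,

$$\|\varphi_k^r\partial_k^rg\|^2\asymp\sum_{m\ge r}m^{2\kappa_kr}\|g_{k,m}\|^2.$$

This has two consequences. First, by (4.3), for $0<h\le1$ and $0<t\le r$,

$$\|g\|_{A^{\kappa t}}\le Ch^{-t}\Big(\|g\|+h^r\sum_k\|\varphi_k^r\partial_k^rg\|\Big).\tag{5.2}$$

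Second, let $\eta=\pi_1^{-1}\partial_1^r\Theta$, where the support of $\Theta$ in $z_1$ is a compact subset of the interior of the support of $\pi_1$. Integration by parts against $P\in\mathcal P_N$ gives

$$\|P_N\eta\|\le CN^{\kappa r}\,\|\Theta/(\pi_1\varphi_1^r)\|.\tag{5.3}$$

*Reduction to two models.* Let $h=N^{-\kappa-\epsilon'}$ with $\epsilon'>0$ small. Fix an integer $r\ge\max(s,\beta/\kappa)$ so large that $(hN^\kappa)^r=o(h^{2s})$. Put $\tau=\min(\beta,\rho)\le\alpha$. We construct $G^0$, $G^1=G^0+\eta$ and $f$, with values of $f$ in $[1/4,3/4]$, such that:

- the $A^\alpha$ and $L^p$ norms of $G^0,G^1$, and $|f|_\beta$, are bounded independently of $N$;
- $\|P_N\eta\|\le C(hN^\kappa)^r$;
- the integral $\mathcal I=\int(f-\mathbb E^{G^0}f)(\Lambda(G^1)-\Lambda(G^0))\,d\pi$ satisfies $|\mathcal I|\ge ch^{(\alpha+\tau)/\kappa}$.

By (4.10), the exact expectations of $f$ under the two models then differ by at least $ch^{(\alpha+\tau)/\kappa}$. By Lemma 4.5, the two surrogate expectations differ by $o(h^{2s})$. So for one of the models the error is at least a constant times $h^{(\alpha+\tau)/\kappa}$.

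Take $Y\in\{0,1\}$ with $\pi(1|z)=f(z)$. Since $q\ge1/4$, $|Y|_\beta$ is bounded. Pinsker's inequality gives the theorem when $\epsilon'$ is small.

For the construction, choose $\chi\in C_c^\infty(-1,1)$ with $\int\Lambda'\chi^{(r)}\ne0$. This is possible because $\Lambda^{(r+1)}$ does not vanish identically on $(-1,1)$. Let

$$\xi(z)=\pi_1(z_1)^{-1}\sum_i\chi^{(r)}\big((z_1-y_i)/h\big),$$

where the number of terms is of order $1/h$ and their supports are disjoint subsets of $[0.1,0.4]$. Then $\int\xi\,d\pi=0$ and $\|\xi\|_\infty\asymp\|\xi\|\asymp1$. By (5.2) and (5.3),

$$\|\xi\|_{A^{\kappa t}}\le Ch^{-t}\quad(0<t\le r),\qquad \|P_N\xi\|\le C(hN^\kappa)^r.$$

Also fix a smooth function $f_0(z_1)$ with values in $[1/4,3/4]$, equal to $3/4$ outside $(0.6,0.9)$ and not constant. If $G^0$ vanishes for $z_1\in(0.6,0.9)$, then $\Lambda(G^0)$ is maximal there. In that case

$$\tfrac34-\mathbb E^{G^0}f_0\ge\int(\tfrac34-f_0)\,d\pi>0.\tag{5.4}$$

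*Case 1: $\tau=\beta$.* Take $G^0=1$, $\eta=h^s\xi$ and $f=\frac12+c_0h^{\beta/\kappa}\xi$, with $c_0>0$ small. Then

$$\mathcal I=c_0\Lambda'(1)\|\xi\|^2h^{s+\beta/\kappa}(1+o(1)),$$

and $\Lambda'(1)\ne0$.

*Case 2: $\tau=\rho=\alpha$.* Take $G^0=0$, $\eta=h^s\xi$ and $f=f_0$. Since $\Lambda(0)-\Lambda(x)\asymp x^2$ near zero, (5.4) gives $|\mathcal I|\asymp h^{2s}$.

*Case 3: $\tau=\rho<\alpha$.* Here $p<\infty$ and $s>3/2$. If $p=2$, then $n_*=\infty$, and we may replace $p$ by a slightly larger number, since $\rho$ is continuous in $p$. So assume $p>2$. Put $\varrho=\rho/\kappa<s$ and

$$\ell=h^{(p-2)/(p-2+2s)},\qquad A=\ell/h,\qquad \mu=\frac{2sp}{p-2}.$$

Then $3<\mu\le n_*$ by (5.1), and

$$A^p\ell^\mu=1,\qquad A^2\ell^\mu=\ell^{2s},\qquad \ell^\mu/A=h^{2\varrho}.\tag{5.5}$$

We need a box of prior mass comparable to $\ell^\mu$. It has the form $\{|x_k|\le1\text{ for all }k\}$ in coordinates

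$$x_k=\frac{z_k-\bar z_k}{\ell_k\varphi_k(\bar z_k)},\qquad \ell_1=\ell,\quad \ell_k\ge\ell.$$

The parameters are chosen as follows.

- If $\pi_1$ is Gaussian or gamma, choose $\bar z_1\to\infty$ with $\varphi_1(\bar z_1)\pi_1(\bar z_1)=\ell^{\mu-1}$. Then $\bar z_1=O(\log(1/\ell))$. For $k\ge2$ take $\bar z_k=1/2$ and $\ell_k=1/4$.
- For a beta prior with $\mu\le n_z$, take all $\bar z_k=1/2$, and $\ell_k=\ell^{(\mu-1)/(n_z-1)}$ for $k\ge2$.
- For a beta prior with $n_z<\mu\le n_*$, take all $\ell_k=\ell$ and $\bar z_k=4\ell^{2(\mu-n_z)/(n_*-n_z)}\ge4\ell^2$. The mass is comparable to $\prod_k\ell\,\bar z_k^{a_k-1/2}\asymp\ell^\mu$.

For small $h$, each $\pi_k$ and $\varphi_k$ varies by a bounded factor on the box. The ratio $\pi_1(\bar z_1)/\pi_1(z_1)$ has bounded derivatives in $x_1$ there, and the box avoids $\{0.6<z_1<0.9\}$.

Let $\psi\in C_c^\infty(-1,1)$ be nonnegative and equal to one on $[-1/2,1/2]$. Take $f=f_0$ and

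$$G^0=Ax_1\prod_k\psi(x_k),\qquad \eta=h^{s-\varrho}\,\frac{\pi_1(\bar z_1)}{\pi_1(z_1)}\,\chi^{(r)}(Ax_1)\prod_{k\ge2}\psi(2x_k).$$

By (5.5),

$$\|G^0\|_p\le C,\qquad \|G^0\|\le C\ell^s,\qquad \|\varphi_k^r\partial_k^rG^0\|\le C\ell^{s-r}.$$

The support of $\eta$ has mass $O(h^{2\varrho})$, so

$$\|\eta\|_\infty\le C,\qquad \|\eta\|\le Ch^s,\qquad \|\varphi_k^r\partial_k^r\eta\|\le Ch^{s-r}.$$

The $A^\alpha$ norms are bounded by (5.2), applied at the scales $\ell$ and $h$. Since $Ax_1=(z_1-\bar z_1)/(h\varphi_1(\bar z_1))$, (5.3) gives $\|P_N\eta\|\le Ch^s(hN^\kappa)^r$.

Finally, on the support of $\eta$ we have $G^0=Ax_1$ and $f=3/4$. Therefore

$$\Big|\int\Lambda'(G^0)\,\eta\,d\pi\Big|\asymp h^{s-\varrho}\,\frac{\ell^\mu}A\,\Big|\int\Lambda'\chi^{(r)}\Big|\asymp h^{s+\varrho}.$$

The Taylor remainder is $O(\|\eta\|^2)=O(h^{2s})=o(h^{s+\varrho})$. With (5.4), this gives $|\mathcal I|\ge ch^{s+\varrho}$. □

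Since $D(\pi_N^d\|\pi^d)\ge D(q_N\|q)$, taking $\beta$ small shows that the exponent $2\alpha$ for the full posterior cannot be raised.

Case 2 also produces evidence errors of size $N^{-2\alpha-\epsilon}$, and appending zero components to $G$ does this for any $n_d$. The evidence rate $N^{-\alpha n_d}$ in [12, Lemma 4.3] therefore cannot hold uniformly over bounded sets of $A^\alpha$ when $n_d\ge3$. Its derivation bounds a difference of products by a product of differences. Theorem 4.1 of [12] is unaffected.

For the uniform prior on a cube, $n_*=2n_z$. If only $G\in A^\alpha$ is assumed, Theorems 4.1 and 5.1 identify the worst-case exponent for predictions of regularity $\alpha$, up to an arbitrarily small loss. It is

$$2\alpha+\frac{3n_z-\alpha}{n_z-\alpha+1}\quad\text{if }\ \tfrac32<\alpha<n_z,\qquad\text{and}\quad4\alpha\quad\text{otherwise}.$$

## 6 Conclusions

For the priors in (P) and the noise laws in (E), regular predictions drawn from a gPC posterior converge faster than stability estimates indicate. If the forward model converges at rate $\alpha$, their KLD converges with the exponent (1.1), up to an arbitrarily small loss in one borderline case. This exponent is optimal in the worst case. It equals $4\alpha$ for bounded models and predictions of regularity $\alpha$, compared with $\alpha$ in [12] and $2\alpha$ in [2, 20]. For beta priors, randomized collocation retains the gain for regularity up to $n_z/2$, at a cost proportional to the number of coefficients.

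The KLD of the full posterior remains of order $N^{-2\alpha}$, and no larger exponent is possible in general. Our constants depend on the data and the noise level. We have not treated deterministic cubature, whose aliasing error contributes to the linear term in (4.9).
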